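# Deciding Differential Privacy for Recursive DiP Automata with Unbounded Storage and Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DiP automaton adds Laplace noise to an unbounded stream of query answers and compares the results with a fixed number of stored reals. Chadha, Sistla and Viswanathan characterized the private automata with one stored real, and obtained a linear time test. We extend their theorem to recursive automata. These keep $k$ reals in every frame of an unbounded call stack, draw noise from arbitrary log-concave densities, and may rescale the privacy budget at each call. As before, the branch taken at each test is public. Noise added to a constant, as opposed to an input, must have an everywhere positive density. We prove that such an automaton is $d\epsilon$-differentially private, for some $d$ and all $\epsilon>0$, exactly when it avoids three obstructions. Otherwise its privacy loss is infinite at every $\epsilon$. For fixed $k$, the obstructions can be detected in polynomial time, and in linear time if calls do not rescale the budget. When $k$ is part of the input, the problem is EXPTIME-complete.

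## I. Introduction

Differential privacy [1] limits how much one person's record can influence the output of a randomized computation. A mechanism typically receives answers to numerical queries and perturbs them with noise whose size is set by a budget $\epsilon$. It is $d\epsilon$-differentially private if changing one record changes the probability of any observation by a factor of at most $e^{d\epsilon}$.

Proofs of this property are easy to get wrong, as several published variants of the Sparse Vector Technique (SVT) show [2]. Checking it automatically is undecidable in general [3]. One therefore looks for expressive classes of programs that have a decision procedure.

For unboundedly many real inputs, the first such class was given by Chadha, Sistla and Viswanathan [4]. Their *DiP automata* have finite control, Laplace noise and one stored real, and their outputs identify the transitions taken. The main theorem of [4] says that an automaton is $d\epsilon$-differentially private for some $d$ and all $\epsilon$ if and only if its graph avoids four patterns. This can be tested in linear time. Together with Bhusal, the same authors later treated finitely many stored reals, where the test is PSPACE-complete [5].

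Several common techniques lie outside both models. Hierarchical mechanisms are recursive, give different budgets to different levels, and run their subcalls on disjoint parts of the data [7], [8]. Variants of SVT release the gap between a query and the threshold [9], or use exponential or Gumbel noise [10].

**Contributions.** We define *recursive DiP automata*, which have all these features, and give an exact and efficiently checkable characterization of the private ones.

| | [4] | [5] | This paper |
|---|---|---|---|
| Control | finite | finite | recursive |
| Stored reals | one | $k$ | $k$ per stack frame |
| Noise | Laplace | Laplace | log-concave |
| Noise scale | fixed per state | fixed per state | rescaled by calls |
| Gaps, parallel composition | no | no | yes |

Two restrictions apply throughout. The branch taken at a test is part of the output, which corresponds to the output distinction condition of [4]. Noise added to a constant has an everywhere positive density. Noise added to a private or public input may be any log-concave density. Under these restrictions we prove the following.

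1. An automaton is $d\epsilon$-differentially private for some $d$ and all $\epsilon$ if and only if it is *well-formed*. If it is not, it has no finite privacy guarantee at any $\epsilon$ (Theorem 4).
2. Well-formedness is decidable in time $2^{O(k^2)}|\mathcal A|^{O(1)}$, and in time $2^{O(k^2)}|\mathcal A|$ if calls do not rescale the budget. A valid, though not optimal, $d$ can also be computed (Corollary 6). The automata of [4] are a special case with $k=3$ and no rescaling, so their linear time bound is retained.
3. The problem is EXPTIME-complete when $k$ is part of the input (Proposition 7).

The criterion of [4] does not carry over directly. Once budgets are rescaled, privacy is no longer a property of the control graph, because a leak may be repeated forever at a summable cost (Example 2). Also, the stack lets a value be compared long after it was drawn, and with a value of a very different noise scale.

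We first show that the privacy loss of one run equals, up to a factor of 9, a cost defined by a minimum weight vertex cover. We must then decide whether this minimum is bounded over all runs. The main step reduces that question to the boundedness of finitely many *additive* quantities on derivation trees, which linear programming decides.

**Organization.** Section II gives notation and examples, and Section III defines the model. Section IV states the characterization and derives the algorithm. Sections V and VI discuss related work and conclude. The Appendix contains the proofs of the lemmas and of the characterization.

## II. Preliminaries

*Notation.* We write $[k]=\{1,\dots,k\}$ and $(z)_+=\max(z,0)$. A family of numbers in $[0,\infty]$ is *unbounded* if its supremum is $\infty$. This includes the case where one member equals $\infty$.

*Noise.* A probability density $f$ on $\mathbb R$ is *log-concave* if $-\ln f:\mathbb R\to(-\infty,\infty]$ is convex. Its *tail rates* are
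$$\ell^+(f)=\lim_{t\to\infty}\frac{-\ln f(t)}{t},\qquad \ell^-(f)=\lim_{t\to\infty}\frac{-\ln f(-t)}{t}.$$
They exist by convexity and lie in $(0,\infty]$ because $f$ is integrable. The pair $(\ell^-,\ell^+)$ is $(1,1)$ for the standard Laplace and logistic densities, $(\infty,1)$ for the standard exponential and Gumbel densities, and $(\infty,\infty)$ for Gaussian and uniform densities.

Difference quotients of a convex function are nondecreasing. Hence for all $z$ and all $t>0$,
$$f(z+t)\ge e^{-\ell^+(f)t}f(z),\qquad f(z-t)\ge e^{-\ell^-(f)t}f(z).\tag{1}$$
If $Z$ has density $f$, the definition of the rates also gives
$$\mathbb E\,e^{\alpha (Z)_++\beta(-Z)_+}<\infty\qquad\text{for }0\le\alpha<\ell^+(f),\ 0\le\beta<\ell^-(f).\tag{2}$$

*Weighted grammars.* A weighted grammar has finitely many nonterminals, a start symbol $S$, and finitely many named rules $X\to Y_1\cdots Y_m$ with $0\le m\le2$. Each child in a rule carries a positive rational *factor*.

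A *tree* is a finite derivation tree, in which every node has a nonterminal and a rule. In a *partial tree*, some leaves, called *holes*, have a nonterminal but no rule. The *scale* $s(t)$ of a node $t$ is the product of the factors from the root to $t$. The grammar is *trim* if every nonterminal and every rule appears in some tree rooted at $S$.

A *fragment* is a connected set of nodes of a tree, with their rules and relative positions. It *occurs at* a node $t$ of another tree if the same rules appear in the same positions when its top node is placed at $t$. A fragment is *recurrent* if the total scale of the nodes at which it occurs is unbounded over trees rooted at $S$. A rule is a one-node fragment, so this also defines recurrent rules.

Given prices $p(r)\in\mathbb Q^{\ge0}\cup\{\infty\}$ for the rules, the *price* of a tree is $\sum_t s(t)\,p(\mathrm{rule}(t))$.

**Example 1.** In the programs below, $b$ is the current budget, initially $\epsilon$. Each use of $Z$ or $Z'$ is a fresh noise sample, and variables are restored after a call. The condition `more()` compares two fresh noisy public inputs, which lets the analyst steer the recursion.

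```
Algorithm 1                          Algorithm 2
main: x ← T + Z/b; call P            Q: x ← Z/b
P:    y ← input + Z'/b                  repeat y ← input + Z/b until x < y
      if more() then call P             if more() then
      if x < y then                        call Q with budget λb
         output y − x; halt                call Q with budget λb
      return                            return
```

Algorithm 1 finds the *last* query above a public threshold $T$ and releases its gap. It holds all the noisy answers on its stack before comparing any of them. Algorithm 2 runs SVT at each node of a binary tree of unbounded depth, with geometric budgets.

## III. Recursive DiP Automata

### A. Syntax

**Definition 1.** A *recursive DiP automaton* (RDiPA) $\mathcal A$ has real variables $x_1,\dots,x_k$, a finite set of states, and an initial state. It starts with budget $b=\epsilon$ and an empty stack. Each state carries one of the following instructions, together with the successor states it needs.

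- **Sample** $x_i\leftarrow a+Z/b$. Here $Z$ is drawn afresh from a log-concave density named by the instruction. The *center* $a$ is the next private input, the next public input, or a constant. For a constant center, the density must be positive everywhere.
- **Copy** $x_i\leftarrow x_j$.
- **Output** the value $x_i$ or the gap $x_i-x_j$.
- **Test** $(g_1\to q_1,\dots,g_m\to q_m)$. Each guard is a conjunction of atoms $x_i<x_j$, and no two guards can hold together. If $g_l$ holds, the automaton outputs $l$ and moves to $q_l$. If none holds, it halts.
- **Call** a state $q$, with a rational *factor* $\lambda>0$ and a *result set* $R\subseteq[k]$. The automaton pushes the successor state, $R$, $b$ and all variables. It then sets $b\leftarrow\lambda b$ and moves to $q$. A call may be declared *partitioning*.
- **Return.** The automaton pops a frame, restores $b$ and every $x_i$ with $i\notin R$, and moves to the saved state. If the stack is empty, it halts without taking a step.

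The first $k$ instructions executed sample $x_1,\dots,x_k$ with constant centers.

For algorithmic purposes, a density is presented by its two tail rates, each rational or $\infty$. We write $|\mathcal A|$ for the size of the presentation.

A partitioning call has two *sides*. One consists of the steps of the callee. The other consists of the steps after the callee returns and until the caller returns. The declaration means that the two sides query disjoint parts of the database, so one record affects at most one side. This is parallel composition [8].

### B. Runs

A *run* $\rho$ is a finite sequence of steps from the initial configuration that respects the control flow and the stack. It chooses a guard at each test, without regard to values. It also names one side of each partitioning call as *unaffected*.

Let $V$ be the set of sampling steps of $\rho$, called its *samples*. A sample $v$ has a density $f_v$ and is drawn at budget $\epsilon s_v$, where $s_v$ is the product of the factors of the pending calls.

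The run determines which sample each variable holds at each step. Its chosen guards therefore impose *constraints* $u<v$ on samples. The run is *feasible* if the constraints contain no cycle. A sample is

- *sensitive* if it reads a private input and lies in no unaffected side;
- *revealed* if an instruction "output $x_i$" outputs it;
- *secret* if it is sensitive and not revealed.

### C. Run probabilities

A *center vector* for $\rho$ is a vector $a\in\mathbb R^V$ with the prescribed value at each constant center. Two center vectors are *adjacent* if they differ by at most 1 at each sensitive sample and agree elsewhere.

For a Borel set $B$, let $E(\rho,B)$ consist of the $z\in\mathbb R^V$ that satisfy the constraints and whose vector of real outputs lies in $B$. With independent $Z_v\sim f_v$, put
$$\Pr[\epsilon,\rho,a,B]=\Pr\big[(a_v+Z_v/(\epsilon s_v))_{v\in V}\in E(\rho,B)\big].$$
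This is zero if $\rho$ is infeasible.

**Definition 2.** Let $\mathrm{loss}(\epsilon,\rho)$ be the least $\eta\ge0$ such that
$$\Pr[\epsilon,\rho,a,B]\le e^{\eta}\Pr[\epsilon,\rho,a',B]$$
for all adjacent $a,a'$ and all $B$, or $\infty$ if there is none. The automaton is *$\eta$-differentially private at $\epsilon$* if $\mathrm{loss}(\epsilon,\rho)\le\eta$ for every run $\rho$.

This follows the pathwise definition in [4]. Suppose that there are no partitioning calls and that at each test with $m>0$ some guard holds almost surely. Since the outputs determine the run, summing over runs shows that Definition 2 is then ordinary differential privacy of every finite prefix of the computation.

**Privacy problem.** Given an RDiPA, decide whether some $d>0$ makes it $d\epsilon$-differentially private at every $\epsilon>0$.

*Remark.* A transition of a DiP automaton is simulated by two samples, a test, an output and a copy. Replacing $\ge$ by $>$ in its guards changes only null events. This is a linear size translation into an RDiPA with $k=3$ and no calls. The output-distinct automata of [5] translate in the same way, with two extra variables. Those papers take $B$ to be a product of intervals. By Lemma 1 below, this gives the same privacy problem.

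## IV. Deciding Differential Privacy

We begin with a single feasible run. Let $\preceq$ be the least preorder on its samples such that $u\preceq v$ for every constraint $u<v$, and $u\preceq v\preceq u$ whenever the gap between $u$ and $v$ is output. For a sign $\sigma\in\{-,+\}$, define
$$w^\sigma(v)=\begin{cases}\infty&\text{if $v$ is revealed,}\\ s_v\,\ell^\sigma(f_v)&\text{otherwise.}\end{cases}$$
Weights extend to sets by summation.

**Definition 3.** A *conflict* is a pair $(u,v)$ of distinct samples such that $u\preceq v$ and at least one of them is secret. A *cover* is a pair $(U_-,U_+)$ of sets of samples such that every conflict $(u,v)$ has $u\in U_-$ or $v\in U_+$. Its weight is $w^-(U_-)+w^+(U_+)$. Let $\tau(\rho)$ be the least weight of a cover, and put
$$\delta(\rho)=\sum_{v\text{ sensitive and revealed}}s_v\max\{\ell^-(f_v),\ell^+(f_v)\},\qquad \mathrm{cost}(\rho)=2\tau(\rho)+\delta(\rho).$$

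A change of inputs can push the two ends of a conflict past each other. To keep the same outputs, one must lower the noise of $u$ or raise the noise of $v$. A cover lists the samples where this is done.

**Lemma 1.** *For every feasible run $\rho$ and every $\epsilon>0$,*
$$\tfrac19\,\epsilon\,\mathrm{cost}(\rho)\le\mathrm{loss}(\epsilon,\rho)\le\epsilon\,\mathrm{cost}(\rho).$$
*The lower bound holds even if $B$ ranges only over products of open intervals.*

The two bounds are proved in Appendices B and C.

**Example 2.** In Algorithm 1, the upper end of every conflict is the threshold or the query found above it. Placing these two samples in $U_+$ gives a cover. So the algorithm is private whenever both densities have finite $\ell^+$, for instance when both are exponential.

Now take Algorithm 2 with standard Laplace noise. An invocation at depth $j$ that compares a sensitive query contributes between $\lambda^j$ and $2\lambda^j$ to $\tau$. The algorithm is therefore private exactly when $\lambda<1/2$. If its first call is partitioning, the affected invocations form a chain, and the condition becomes $\lambda<1$. If instead SVT is run only by invocations that make no calls, Kraft's inequality gives the condition $\lambda\le1/2$. Thus the answer depends on the factors, and a borderline value can fall on either side.

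To handle all runs together, we view them as trees. Append a dummy *stop* step to the run and make each step a node.

- A copy, output or test has the next step as its only child.
- A sampling step has two children: a new *creation leaf*, which we identify with the sample, and the next step.
- A call has the next step as its first child, with factor $\lambda$. If the call returns, the step after the matching return is its second child.
- Returns and the stop step are leaves.

All other factors are 1, so the creation leaf of $v$ has scale $s_v$. We add a root above the first step.

Every node $t$ other than the root has $2k$ *ports* $t.1,\dots,t.2k$. The $k$ *entry ports* hold the contents of the variables just before $t$. The $k$ *exit ports* hold their contents just before the last step in the subtree of $t$. All ports of a creation leaf hold its sample. We compare ports under $\preceq$ by comparing their contents, treating the $k$ unused initial values as isolated elements. We write $p\preceq_+p'$ for $p\preceq p'$, and $p\preceq_-p'$ for $p'\preceq p$.

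**Lemma 2.** *In time $2^{O(k^2)}|\mathcal A|$ one can construct a trim weighted grammar $\mathcal G$ whose trees rooted at $S$ are the trees of the feasible runs, with the factors above. The following hold in these trees.*

- *(Separation.) Let $p$ be a port of a node in the subtree of $t$, and $p'$ a port of a node outside it. If $p\preceq_\sigma p'$, then $p\preceq_\sigma t.i\preceq_\sigma p'$ for some $i$.*
- *(Locality.) The nonterminal of a node determines $\preceq$ on its ports. The rules of a fragment determine $\preceq$ on the ports of its nodes and their children. The rule of a creation leaf determines its density, whether it is sensitive, and whether it is revealed.*

**Lemma 3.** *Consider a weighted grammar in which every nonterminal is the root of some tree.*

*(a) If the grammar is trim, every fragment made of recurrent rules is recurrent, and the recurrent rules can be found in polynomial time.*

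*(b) Given prices, one can decide in polynomial time, for all nonterminals $X$, whether the trees rooted at $X$ have bounded price, and compute a bound when they do.*

*(c) If all factors are 1, these computations take linear time. For the numerical bounds in (b), this assumes unit-cost arithmetic.*

Both lemmas are proved in Appendix A. Since $\mathcal G$ is trim, any partial tree extends to the tree of a run. By locality, the relation $\preceq$ on the partial tree and the status of its samples do not depend on the extension. We measure weights in a partial tree relative to its own root, which has scale 1.

There are two *kinds* of samples: every sample has kind *any*, and secret samples also have kind *secret*. If $\kappa$ is one kind, $\bar\kappa$ denotes the other. So distinct samples $u\preceq v$ form a conflict exactly when, for some $\kappa$, $u$ has kind $\bar\kappa$ and $v$ has kind $\kappa$. A *class* is a triple $c=(i,\sigma,\kappa)$ of a port index, a sign and a kind. There are $8k$ classes.

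**Definition 4.** Let $c=(i,\sigma,\kappa)$.

For a tree $T$ with root $t$ labeled $X\ne S$, let $\mathrm{Cl}_c(T)$ be the set of samples $v$ in $T$ of kind $\kappa$ with $t.i\preceq_\sigma v$. We call $X$, and any node labeled $X$, *$c$-heavy* if $w^\sigma(\mathrm{Cl}_c(T))$ is unbounded over the trees $T$ rooted at $X$.

For a partial tree $F$, let $\mathrm{Ex}_c(F)$ be the set of samples $u$ in $F$ of kind $\bar\kappa$ such that $u\preceq_\sigma h.i$ for some $c$-heavy hole $h$. These samples are *exposed*.

A heavy hole can be filled so that covering its samples is arbitrarily expensive. A cheap cover must then contain all exposed samples. This motivates the second obstruction below.

**Definition 5.**

1. A *leaking fragment* is a tree path, in some feasible run, that joins the two creation leaves of a conflict and uses only recurrent rules.
2. A *leaking pair* is a nonterminal $X$ and a class $c=(i,\sigma,\kappa)$ such that $w^{-\sigma}(\mathrm{Ex}_c(F))$ is unbounded over the partial trees $F$ rooted at $X$.
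3. The automaton is *disclosing* if $\delta(\rho)$ is unbounded over feasible runs.

It is *well-formed* if it has no leaking fragment, has no leaking pair, and is not disclosing.

The first and third conditions play the roles of the leaking cycles and disclosing cycles of [4]. The second replaces both the leaking pairs and the privacy violating paths of [4]. It also accounts for light-tailed noise, because a single sample of infinite weight already makes a class heavy.

**Theorem 4.** *For every RDiPA $\mathcal A$, the following are equivalent.*

*(i) There is $d>0$ such that $\mathcal A$ is $d\epsilon$-differentially private at every $\epsilon>0$.*

*(ii) There are $\epsilon>0$ and $\eta<\infty$ such that $\mathcal A$ is $\eta$-differentially private at $\epsilon$.*

*(iii) $\mathcal A$ is well-formed.*

Clearly (i) implies (ii). Appendix B proves that (ii) implies (iii). For the last implication, call a node a *cut node* if it or its parent uses a non-recurrent rule. In a well-formed automaton there are finite bounds

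- $C_0$ on $\delta(\rho)$ over feasible runs;
- $C_1$ on the total scale of the cut nodes of a feasible run;
- $C_2$ on $w^\sigma(\mathrm{Cl}_c(T))$, over all $c$ and all trees whose root is not $c$-heavy;
- $C_3$ on $w^{-\sigma}(\mathrm{Ex}_c(F))$, over all $c$ and all partial trees.

The bounds $C_1$ and $C_2$ exist by the definitions of recurrent and heavy. The bounds $C_0$ and $C_3$ exist by well-formedness.

**Lemma 5.** *If $\mathcal A$ is well-formed, every feasible run satisfies*
$$\mathrm{cost}(\rho)\le C_0+16k\,C_1(C_2+C_3).$$

This is proved in Appendix C. Together with Lemma 1, it shows that (iii) implies (i).

*Remark.* Replacing one finite tail rate by another changes weights by a bounded factor. So the answer to the privacy problem depends on the densities only through which of their tail rates are finite.

**Corollary 6.** *The privacy problem is decidable in time $2^{O(k^2)}|\mathcal A|^{O(1)}$, and in time $2^{O(k^2)}|\mathcal A|$ if all call factors are 1. When the answer is yes, a valid $d$ can be computed within the same bounds, assuming unit-cost arithmetic in the second case.*

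*Proof.* Construct $\mathcal G$ and find its recurrent rules. We apply Lemma 3(b) to $\mathcal G$ and to $O(k)$ refinements of it, each of size $2^{O(k)}|\mathcal G|$. Prices not mentioned are zero.

*Disclosure and cut nodes.* Price each sensitive revealed creation leaf by its larger tail rate. This decides whether $\mathcal A$ is disclosing, and gives $C_0$. To obtain $C_1$, price each non-recurrent rule by 1 plus the sum of its factors.

*Heavy nonterminals.* Fix $\sigma$ and $\kappa$. Attach to each nonterminal $X\neq S$ a set $\Gamma$ of its ports. In a rule, the set of a child consists of its ports $p'$ such that $p\preceq_\sigma p'$ for some $p$ in the parent's set. This is well defined by locality. A creation leaf with density $f$ has price $\ell^\sigma(f)$, or $\infty$ if it is revealed, provided that it has kind $\kappa$ and $\Gamma\ne\emptyset$.

For $c=(i,\sigma,\kappa)$, start from a root $t$ labeled $X$ with $\Gamma=\{p:t.i\preceq_\sigma p\}$. By separation, the set at every node then consists of exactly its ports $p$ with $t.i\preceq_\sigma p$. So the price of a tree $T$ is $w^\sigma(\mathrm{Cl}_c(T))$. This decides heaviness and gives $C_2$.

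*Leaking fragments.* In the same refinement, call $(X,c)$ *live* if a downward path leads from its starting nonterminal to a creation leaf of positive price, using only rules that are recurrent in $\mathcal G$. A backward search finds all live pairs. By separation and locality, a leaking fragment exists exactly when some recurrent rule has two children $Y,Y'$, taken in either order, such that for some $i,j,\kappa$:

- $Y.i\preceq Y'.j$;
- $(Y,(i,-,\bar\kappa))$ and $(Y',(j,+,\kappa))$ are live.

*Leaking pairs.* Fix $c=(i,\sigma,\kappa)$. Give each $X\ne S$ a new leaf rule that represents a hole. Call port $i$ of a $c$-heavy hole a *target*. Attach two sets to each node:

- $\Gamma'$, its ports that are $\preceq_\sigma$ some target in its own subtree;
- $\Gamma$, its ports that are $\preceq_\sigma$ some target anywhere in the partial tree.

By separation, these sets are determined by the following local conditions. At a hole, $\Gamma'$ is read off the nonterminal. At any other node, $\Gamma'$ consists of the ports that are $\preceq_\sigma$ a member of some child's $\Gamma'$. At the root, $\Gamma=\Gamma'$. A child's $\Gamma$ consists of its ports that are $\preceq_\sigma$ a member of the parent's $\Gamma$, of its own $\Gamma'$, or of its sibling's $\Gamma'$.

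Build the conditions other than the root condition into the rules, and delete nonterminals that root no tree. Price each creation leaf that has kind $\bar\kappa$ and $\Gamma\neq\emptyset$ by its weight $w^{-\sigma}$ at scale 1. From a nonterminal with $\Gamma=\Gamma'$, the price of $F$ is $w^{-\sigma}(\mathrm{Ex}_c(F))$. This detects leaking pairs and gives $C_3$.

Theorem 4 gives the answer, and Lemma 5 gives $d$. The time bounds follow from Lemmas 2 and 3. ∎

**Proposition 7.** *When $k$ is part of the input, the privacy problem is EXPTIME-complete. Hardness holds with Laplace noise, all factors 1, and no partitioning calls.*

*Proof.* Membership is Corollary 6. Every language in EXPTIME is decided by an alternating polynomial space machine [11]. We may assume that the machine halts on all branches and that each non-halting configuration has two successors.

Given an input word, build an automaton that draws three samples with constant centers and halts unless they satisfy $x_1<x_2<x_3$. It stores a bit as a copy of $x_1$ or $x_3$, and reads the bit by comparing it with $x_2$. Polynomially many variables encode a configuration.

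A recursive procedure of polynomial size computes whether the current configuration accepts. At a non-halting configuration it makes two calls. Each call moves to one successor, evaluates it recursively, and returns only one result bit. The procedure combines the two bits.

If the initial configuration accepts, the automaton enters a loop that samples a private input and outputs the sample. Then $\delta$ is unbounded. Otherwise it halts, no feasible run has a sensitive sample, and all costs are zero. By Lemma 1, the automaton is private exactly when the machine rejects. Since EXPTIME is closed under complement, hardness follows. ∎

## V. Related Work

*Decision procedures.* The closest results are [4] and [5]. From [4] we take the decision problem, the idea of characterizing privacy by forbidden patterns, and the idea of charging the loss to steps that cannot be repeated. The order $\preceq$ adapts the dependency graphs of [5]. For automata without calls and with $k$ in the input, the PSPACE bound of [5] is better than our general bound. The procedures of [3] and [12] check a specified privacy level for programs with finite input and output domains. The second treats loop-free programs with Gaussian noise. Gaboardi, Nissim and Purser [18] study the complexity of verifying loop-free Boolean programs.

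*Proofs and refutations.* The upper bound in Lemma 1 translates the noise. This is the standard argument behind coupling proofs [13] and randomness alignment [14]. Farzan, Li, Nikolov and Nittoor [6] connect such couplings to decision procedures for DiP-style programs. Our lower bound uses the standard group privacy inequality. Type systems such as [20] support recursion, and the method of [21] refutes privacy automatically. Neither is a decision procedure for our class.

*Other noise.* Liu et al. [10] give sufficient conditions on the noise in SVT, which admit exponential and Gumbel noise for the queries. Theorem 4 concerns only log-concave noise, but gives an exact criterion for every automaton in the model.

*Recursive systems.* Lemma 2 uses procedure summaries, as in interprocedural analysis [15]. Reachability is EXPTIME-complete for pushdown register automata [16], and Proposition 7 uses the usual simulation of alternation by recursion. Etessami, Wojtczak and Yannakakis [17] use linear programming for total rewards in one-exit recursive Markov decision processes. Our proof of Lemma 3 follows the occupation measure method from the theory of such processes. The new ingredient is the reduction of privacy to these additive problems, in Definition 5 and Lemma 5.

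## VI. Conclusion

For comparison programs whose branches are public, pure differential privacy remains decidable with a stack of reals, log-concave noise, rescaled budgets, gap outputs and parallel composition. With a fixed number of variables per frame, the test takes polynomial time, and linear time in the absence of rescaling.

The constant we compute is not optimal, and on ordinary DiP automata it can exceed the one in [4]. We have not treated approximate differential privacy or hidden branches.

## Appendix A. Auxiliary Results

We use three standard facts [19]. Linear programs can be solved in polynomial time. A nonempty polyhedron is the sum of a polytope and its recession cone. In a finite network, the maximum flow equals the minimum cut.

### The grammar of runs: proof of Lemma 2

First ignore feasibility. Use nonterminals $(q,e)$, where $q$ is a state and $e\in\{\mathsf{ret},\mathsf{stop}\}$ records how the subtree ends. The rules are as follows.

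- Every $(q,\mathsf{stop})$ has a stop leaf. If $q$ is a return, $(q,\mathsf{ret})$ has a return leaf.
- A copy, output, sample or guard leading from $q$ to $q'$ gives $(q,e)\to(q',e)$. A sample also gets its creation leaf.
- A call at $q$ to $q''$, with successor $q'$, gives $(q,e)\to(q'',\mathsf{ret})(q',e)$ and $(q,\mathsf{stop})\to(q'',\mathsf{stop})$.

One further bit, passed downwards, records whether a node lies in an unaffected side. A partitioning call has one version of each rule for each choice of side. This grammar has size $O(|\mathcal A|)$. Started from the initial state with $e=\mathsf{stop}$, it generates the trees of all runs, without their added roots.

Next, associate with each run a directed graph. Its vertices are the ports and one sink $\star$. Each node $t$ contributes edges among its own ports, its children's ports and $\star$. The edges have four colors.

*Equality* edges go in both directions and record the flow of values.

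- At a return or stop, each exit port is joined to the corresponding entry port. At a creation leaf, all ports are joined.
- At any other step, each exit port is joined to the corresponding exit port of its last child.
- Each entry port of a child step is joined to the port that supplies its value. This is the corresponding entry port of $t$, with three exceptions. For the target of a copy it is the entry port of the source. For the target of a sample it is a port of the creation leaf. For a variable in $R$ after a call it is the callee's exit port.

A *test* edge goes from $t.i$ to $t.j$ for each atom $x_i<x_j$ in the guard chosen at $t$. *Gap* edges join $t.i$ and $t.j$ in both directions if $t$ outputs $x_i-x_j$. An *output* edge goes from $t.i$ to $\star$ if $t$ outputs $x_i$.

Two ports hold the same sample exactly when equality edges connect them. Therefore:

- $\preceq$ is reachability between ports;
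- a sample is revealed exactly when it reaches $\star$ by equality and output edges;
- the run is infeasible exactly when some closed walk uses only equality and test edges, and at least one test edge.

The edges contributed by the subtree of $t$ meet the other edges only at the ports of $t$ and at $\star$. Since $\star$ is a sink, separation follows.

Let $\mathrm{in}(t)$ list the triples $(p,p',K)$ with the following property: $p,p'$ are ports of $t$ or $\star$, and some nonempty walk from $p$ to $p'$, contributed by the subtree of $t$, uses exactly the set $K$ of colors. Define $\mathrm{out}(t)$ likewise for the nodes outside that subtree. There are $2^{O(k^2)}$ possible lists.

Consider a walk between ports of $t$, ports of its children, or $\star$. It splits into edges contributed by $t$, walks listed in the children's $\mathrm{in}$, and walks listed in $\mathrm{out}(t)$. These data therefore determine all such walks with their color sets. In the same way, the edges of $t$ and the children's $\mathrm{in}$ determine $\mathrm{in}(t)$. The edges of $t$, $\mathrm{out}(t)$ and the sibling's $\mathrm{in}$ determine a child's $\mathrm{out}$.

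Attach a pair of lists to every nonterminal. For each old rule, choose the parent's $\mathrm{out}$ and the children's $\mathrm{in}$ in all possible ways, and compute the remaining lists. Discard the rule if its data exhibit a closed walk witnessing infeasibility. Add a start symbol $S$, with a rule leading to each version of the initial nonterminal whose $\mathrm{out}$ is empty.

In a tree rooted at $S$, the $\mathrm{in}$ labels are correct by induction from the leaves. The $\mathrm{out}$ labels are then correct by induction from the root. So these trees are exactly the correctly labeled feasible runs. Trimming takes time linear in the size of the grammar, and yields $\mathcal G$.

The two lists at a node determine $\preceq$ on its ports. Its rule determines $\preceq$ on its own and its children's ports, and determines the status of a creation leaf. Finally, take two ports belonging to nodes of a fragment or their children. Applying separation along the tree path between them shows that $\preceq$ on such ports is the transitive closure of the relations given by the individual rules. This proves locality. ∎

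### Weighted grammars: proof of Lemma 3

*(a)* Write $\mathrm{lhs}(r)$ for the left side of a rule $r$, and $\lambda(r,Y)$ for the sum of the factors of its children labeled $Y$. Let $\Phi$ be the polyhedron of vectors $\varphi\ge0$, indexed by rules, that satisfy
$$\sum_{r:\,\mathrm{lhs}(r)=Y}\varphi_r=[Y=S]+\sum_r\varphi_r\lambda(r,Y)\qquad\text{for all }Y.\tag{3}$$
For a tree rooted at $S$, let its *usage vector* give the total scale of the nodes using each rule. Usage vectors lie in $\Phi$.

The recession cone of $\Phi$ is defined by dropping the term $[Y=S]$ from (3). Let $R_\infty$ be the union of the supports of its vectors. One linear program per rule computes $R_\infty$. Coordinates outside $R_\infty$ are bounded on $\Phi$, so those rules are not recurrent. It remains to prove that every fragment $P$ made of rules in $R_\infty$ is recurrent.

Choose $g$ in the cone with support $R_\infty$. Choose a strictly positive $\varphi^0\in\Phi$. This is possible by averaging usage vectors, since the grammar is trim. For $n\in\mathbb N$, set
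$$\varphi=\varphi^0+ng,\qquad \xi_Y=\sum_{\mathrm{lhs}(r)=Y}\varphi_r,\qquad \pi_r=\frac{\varphi_r}{\xi_{\mathrm{lhs}(r)}},\qquad M_{XY}=\sum_{\mathrm{lhs}(r)=X}\pi_r\lambda(r,Y).$$
With $e_S$ the unit row vector at $S$, equation (3) becomes $\xi=e_S+\xi M$. Iterating gives
$$\xi=\sum_{j<m}e_SM^j+\xi M^m\qquad\text{for every }m.$$
Hence $\zeta=\sum_{j\ge0}e_SM^j$ is finite. It is strictly positive, because every nonterminal is reachable and every $\pi_r$ is positive. So $\xi\le K\zeta$ for some $K$, and
$$\xi M^m\le K\sum_{j\ge m}e_SM^j\longrightarrow0.$$
It follows that $\xi=\zeta$.

Grow a random, possibly infinite, derivation from $S$. Each node independently chooses a rule $r$ for its nonterminal, with probability $\pi_r$. The expected total scale of the nodes labeled $Y$ at depth $j$ is $(e_SM^j)_Y$. Over all depths it is $\xi_Y$. If $X$ labels the top of $P$, the expected total scale of the occurrences of $P$ is therefore
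$$\xi_X\prod_{t\in P}\pi_{\mathrm{rule}(t)}.$$
As $n\to\infty$, we have $\xi_X\to\infty$. For $r\in R_\infty$, the probability $\pi_r$ tends to $g_r/\sum_{\mathrm{lhs}(r')=\mathrm{lhs}(r)}g_{r'}>0$. So the expectation exceeds any given $N$ once $n$ is large.

By monotone convergence, it still exceeds $N$ when we count only occurrences within some finite depth. Some outcome then exceeds $N$ within that depth. Cut this outcome off below that depth and complete it to a finite tree. Thus $P$ is recurrent.

*(b)* The part of the grammar reachable from $X$ is trim with start symbol $X$. Its prices are unbounded exactly when it has a rule of infinite price or a recurrent rule of positive price. In all other cases, $\sum_rp(r)\varphi_r$ vanishes on the recession cone. Its maximum over $\Phi$ is then finite, and bounds the price of every tree.

*(c)* Form the graph with an edge from the left side of each rule to each of its children. Compute its strongly connected components. Call a rule *cyclic* if one of its children lies in the component of its left side. The sibling of such a child, if there is one, is a *side child*.

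We claim that a rule $r$ is used unboundedly often in trees rooted at $X$ if and only if some cyclic rule $r'$ reachable from $X$ either equals $r$ or has a side child from which $r$ is reachable.

If $r'$ exists, repeat a cycle through it. Conversely, suppose that it does not exist. In a tree rooted at $X$, mark each node that uses $r$, and each node with two child subtrees that both use $r$. Marked nodes use non-cyclic rules, so a branch leaves a component for good at each of them. If there are $m$ components, a branch has at most $m$ marked nodes. The marked nodes form a tree with at most two children per node, so there are fewer than $2^m$ of them. This proves the claim.

The recurrent rules are thus found by one forward search from the side children. Prices from $X$ are unbounded exactly when $X$ reaches one of the following:

- a rule of infinite price;
- a cyclic rule of positive price;
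- a cyclic rule with a side child that reaches a rule of positive price.

Two backward searches find all such $X$.

Process the remaining components from the sinks upwards. Assign to each the maximum, over its non-cyclic rules, of the rule's price plus the values of its children's components. In these components, cyclic rules and the trees below their side children have price zero. Induction on trees shows that the assigned values are upper bounds. Each step takes linear time. ∎

## Appendix B. Necessity of Well-Formedness

### The lower bound in Lemma 1

Assume that $\eta=\mathrm{loss}(\epsilon,\rho)$ is finite. Since $\rho$ is feasible, some $z^0\in\mathbb R^V$ satisfies all its constraints. Choose each input center $a_v$ so that $z^0_v-a_v$ lies in the interior of the support of its noise. Constant centers have this property automatically. Let $B$ be a bounded open box around the outputs of $z^0$. The set $E=E(\rho,B)$ is open and the joint density is positive near $z^0$. Hence $\Pr[\epsilon,\rho,a,B]>0$.

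Let $\Delta\in\{-1,0,1\}^V$ vanish outside the sensitive samples. Put $p_n=\Pr[\epsilon,\rho,a+n\Delta,B]$. Consecutive center vectors are adjacent, so
$$p_n\ge e^{-\eta n}p_0>0.\tag{4}$$
Write $N_v=Z_v/(\epsilon s_v)$, so that the sampled value is $z_v=a_v+n\Delta_v+N_v$. Since $B$ is bounded, on the event $z\in E$ we have
$$z_v=O(1)\ \text{ for revealed }v,\qquad z_u\le z_v+O(1)\ \text{ for }u\preceq v.\tag{5}$$
Here and below, implied constants depend neither on $n$ nor on the noise.

*Proof that $\eta\ge\epsilon\,\delta(\rho)$.* For each sensitive revealed $v$, set $\Delta_v=-1$ if $\ell^+(f_v)\ge\ell^-(f_v)$, and $\Delta_v=1$ otherwise. Set $\Delta_v=0$ elsewhere. By (5), the event forces $-\Delta_vN_v\ge n-O(1)$ for each such $v$. Independence, (2) and Markov's inequality give $p_n=O(e^{-\epsilon\delta'n})$ for every finite $\delta'<\delta(\rho)$. Comparing with (4) proves the claim.

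*Proof that $\eta\ge\epsilon\,\tau(\rho)/4$.* Fix a finite $\tau'$ with $0\le\tau'\le\tau(\rho)$, and replace every infinite weight by $\tau'$. Every cover still has weight at least $\tau'$.

Build a network with a left and a right copy of $V$. The source feeds the left copy of $u$ with capacity $w^-(u)$. The right copy of $v$ feeds the sink with capacity $w^+(v)$. Each conflict $(u,v)$ gives an edge of unlimited capacity from left to right. Finite cuts correspond to covers. Hence there are finite $y_{uv}\ge0$ on the conflicts, of total at least $\tau'$, such that
$$\sum_vy_{uv}\le w^-(u),\qquad \sum_uy_{uv}\le w^+(v).$$
These inequalities also hold for the original weights.

Give the secret samples independent uniform signs $\Delta_v$, and set $\Delta_v=0$ elsewhere. Each conflict $(u,v)$ satisfies $\Delta_u-\Delta_v\ge1$ with probability at least $1/4$. So we can fix signs for which the conflicts with this property carry total flow $m\ge\tau'/4$. Set $y_{uv}=0$ on all other conflicts. Let $\alpha_v=\sum_uy_{uv}$ and $\beta_u=\sum_vy_{uv}$.

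If $y_{uv}>0$, then (5) forces $(N_v)_++(-N_u)_+\ge n-O(1)$. Multiply by $y_{uv}$ and sum. A revealed sample $v$ has $\Delta_v=0$, so $N_v=O(1)$ and its terms may be dropped. The event therefore implies
$$W:=\sum_{v\text{ not revealed}}\big(\alpha_v(N_v)_++\beta_v(-N_v)_+\big)\ \ge\ mn-O(1).$$
For these $v$, the finite numbers $\alpha_v$ and $\beta_v$ are at most $s_v\ell^+(f_v)$ and $s_v\ell^-(f_v)$ respectively. By (2) and independence, $\mathbb E\,e^{\theta\epsilon W}<\infty$ for every $\theta\in(0,1)$. Markov's inequality gives $p_n=O(e^{-\theta\epsilon mn})$. By (4), $\eta\ge\theta\epsilon\tau'/4$. Now let $\theta\to1$ and $\tau'\to\tau(\rho)$.

Together, the two bounds give $\epsilon\,\mathrm{cost}(\rho)\le8\eta+\eta$. ∎

To prove that (ii) implies (iii) in Theorem 4, it now suffices to show that each obstruction makes the cost unbounded. For a disclosing automaton this holds by definition.

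### Leaking fragments give unbounded cost

Let $P$ be a leaking fragment for a conflict $(u,v)$. Let $\omega\in(0,\infty]$ be the smaller of $w^-(u)$ and $w^+(v)$, measured relative to the top of $P$. By Lemma 3(a), for every $N>0$ there is a feasible run in which the occurrences of $P$ have total scale at least $N$.

By locality, an occurrence at $t$ contains a conflict $(u_t,v_t)$ with $w^-(u_t),w^+(v_t)\ge\omega s(t)$. The node $t$ is the ancestor of $u_t$ at a fixed distance, so the $u_t$ are pairwise distinct. The same holds for the $v_t$. A cover has $u_t\in U_-$ or $v_t\in U_+$ for every $t$. Hence $\tau\ge\omega N$. ∎

### Leaking pairs give unbounded cost

Let $X$ and $c=(i,\sigma,\kappa)$ form a leaking pair. Fix a feasible run with a node labeled $X$, and let $s_0$ be the scale of that node. Given $N>0$, choose a partial tree $F$ rooted at $X$ with $w^{-\sigma}(\mathrm{Ex}_c(F))\ge N$.

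Fill each $c$-heavy hole $h$ with a tree $T_h$ satisfying $s(h)\,w^\sigma(\mathrm{Cl}_c(T_h))\ge N$, where $s(h)$ is the scale in $F$. Fill the other holes arbitrarily. Substitute the result at the fixed node. This gives a feasible run. Consider any cover of it.

If $\mathrm{Ex}_c(F)\subseteq U_{-\sigma}$, the cover weighs at least $s_0N$. Otherwise, some exposed $u\notin U_{-\sigma}$ satisfies $u\preceq_\sigma h.i$ for a $c$-heavy hole $h$. Every $v\in\mathrm{Cl}_c(T_h)$ is distinct from $u$ and satisfies $u\preceq_\sigma v$. The samples $u$ and $v$ have kinds $\bar\kappa$ and $\kappa$. So they form a conflict, namely $(u,v)$ if $\sigma=+$ and $(v,u)$ if $\sigma=-$. It follows that $\mathrm{Cl}_c(T_h)\subseteq U_\sigma$, and again the cover weighs at least $s_0N$. ∎

## Appendix C. Sufficiency of Well-Formedness

### The upper bound in Lemma 1

Assume that $\mathrm{cost}(\rho)<\infty$, and take a cover $(U_-,U_+)$ of weight $\tau(\rho)$. It contains no revealed sample. Let $a,a'$ be adjacent and put $\Delta=a'-a$. Let $\tilde\Delta_v=\Delta_v$ for secret $v$, and $\tilde\Delta_v=0$ otherwise. Define
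$$L_v=\begin{cases}-1&v\in U_-\\ \tilde\Delta_v&\text{otherwise,}\end{cases}\qquad H_v=\begin{cases}1&v\in U_+\\ \tilde\Delta_v&\text{otherwise.}\end{cases}$$

We have $L_u\le H_v$ whenever $u\preceq v$. This is clear if $u=v$, $u\in U_-$ or $v\in U_+$. In the remaining case $(u,v)$ is not a conflict, so both sides are zero. Consequently $\gamma_v=\max_{u\preceq v}L_u$ is monotone for $\preceq$ and satisfies $L_v\le\gamma_v\le H_v$.

Translation by $\gamma$ preserves every constraint and every output gap, by monotonicity. It preserves revealed values, since $L_v=H_v=0$ at those samples. Hence $E+\gamma\subseteq E$ for every $E=E(\rho,B)$. Let $h_v(y)=\epsilon s_vf_v(\epsilon s_vy)$ be the density of the noise at $v$. Then
$$\Pr[\epsilon,\rho,a',B]\ge\int_{E+\gamma}\prod_vh_v(z_v-a'_v)\,dz=\int_E\prod_vh_v(z_v-a_v+\gamma_v-\Delta_v)\,dz.$$

If $v$ is not revealed, then $\Delta_v=\tilde\Delta_v$. Its shift $\gamma_v-\Delta_v$ lies in $[-2,2]$, is negative only if $v\in U_-$, and is positive only if $v\in U_+$. If $v$ is revealed, its shift lies in $[-1,1]$ and is zero unless $v$ is sensitive. Applying (1) to each factor gives
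$$\Pr[\epsilon,\rho,a',B]\ge e^{-\epsilon(2\tau(\rho)+\delta(\rho))}\Pr[\epsilon,\rho,a,B].\qquad∎$$

### Constructing a cover: proof of Lemma 5

Fix the tree of a feasible run. Its root is a cut node, because a rule for $S$ is used only once, at scale 1. For a cut node $t$, let $T_t$ be its subtree. Let $F_t$ be the partial tree obtained from $T_t$ by turning the nearest cut nodes strictly below $t$ into holes.

For every cut node $t$ and every class $c=(i,\sigma,\kappa)$, do the following.

(A) If $t$ is not the root and is not $c$-heavy, add $\mathrm{Cl}_c(T_t)$ to $U_\sigma$.

(B) Add $\mathrm{Ex}_c(F_t)$ to $U_{-\sigma}$.

The weight added for $t$ and $c$ is at most $s(t)(C_2+C_3)$. The total is therefore at most $8k\,C_1(C_2+C_3)$. We show that $(U_-,U_+)$ is a cover.

Let $(u,v)$ be a conflict, and let $t$ be the lowest common ancestor of its two leaves. There is no leaking fragment, so some node on the path from $u$ to $v$ uses a non-recurrent rule. If that node is $t$, both children of $t$ are cut nodes. In every case, then, the path contains a cut node strictly below $t$.

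The construction is symmetric under reversing $\preceq$ and exchanging the signs. We may thus assume that such a cut node lies on the branch to $v$. Let $h$ be the highest cut node strictly below $t$ on that branch.

Choose $\kappa$ so that $u$ has kind $\bar\kappa$ and $v$ has kind $\kappa$. By separation, $u\preceq h.i\preceq v$ for some $i$. Put $c=(i,+,\kappa)$, so that $v\in\mathrm{Cl}_c(T_h)$. If $h$ is not $c$-heavy, then $v\in U_+$ by (A). Assume from now on that $h$ is $c$-heavy.

*Case 1: the branch to $u$ has no cut node strictly below $t$.* Let $t_0$ be the nearest cut node at or above $t$. Then $u$ is a sample of $F_{t_0}$, and $h$ is a hole of $F_{t_0}$. Hence $u\in\mathrm{Ex}_c(F_{t_0})$, and $u\in U_-$ by (B).

*Case 2: that branch has a cut node $h'$ strictly below $t$.* By separation, $u\preceq h'.j\preceq h.i$ for some $j$. Put $c'=(j,-,\bar\kappa)$, so that $u\in\mathrm{Cl}_{c'}(T_{h'})$.

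Suppose that $h'$ were $c'$-heavy. The subtrees at $h$ and $h'$ are disjoint. Turn $h$ into a hole, and replace the subtree at $h'$ by any tree $T'$ with the same root nonterminal. By locality, $h'.j\preceq h.i$ still holds. So every sample of $\mathrm{Cl}_{c'}(T')$ belongs to $\mathrm{Ex}_c$ of the resulting partial tree. Its exposed weight is at least $s(h')\,w^-(\mathrm{Cl}_{c'}(T'))$, which is unbounded over $T'$. Then $(S,c)$ would be a leaking pair, contrary to well-formedness. Hence $h'$ is not $c'$-heavy, and $u\in U_-$ by (A).

Every conflict is covered, so $\tau(\rho)\le8k\,C_1(C_2+C_3)$. Since $\delta(\rho)\le C_0$, Lemma 5 follows. This completes the proof of Theorem 4. ∎
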